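# A mean value proof of the eigenvalue estimates for dot product kernels on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Azevedo and Menegatto found the order of decay of the eigenvalues of a kernel $\sum b_n(x\cdot y)^n$ on the sphere, for nonnegative coefficients satisfying $b_n/b_{n-1}=O(n^{-\delta})$ with $\delta>1/2$. We give a short, self-contained proof based on the mean value property of harmonic functions. It needs no Funk-Hecke formula, Legendre polynomials or Rodrigues formula. Under the same ratio condition, it covers complex coefficients and gives the exact asymptotic constant.*

**Keywords:** *sphere, dot product kernels, eigenvalue estimates, mean value property, Gaussian integrals.*

## 1 Introduction

Fix $m\ge 2$, and write $\sigma_m$ for the surface measure on the unit sphere $S^m$ of $\mathbb{R}^{m+1}$. A complex sequence $\{b_n\}$ with $\sum|b_n|<\infty$ defines a *dot product kernel* and an operator on $L^2(S^m,\sigma_m)$,

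$$\mathcal{K}(f)(x)=\int_{S^m}K(x,y)f(y)\,d\sigma_m(y),\qquad K(x,y)=\sum_{n=0}^\infty b_n(x\cdot y)^n. \tag{1}$$

A standard example is the Gaussian kernel, whose eigenvalues were estimated by Minh, Niyogi and Yao ([6]).

On the spherical harmonics of degree $k$, the operator $\mathcal K$ acts as multiplication by a number $\lambda_k(\mathcal K)$. The main theorem of Azevedo and Menegatto ([2], see also [1]) concerns the condition

$$\frac{|b_n|}{|b_{n-1}|}=O(n^{-\delta}),\quad (n\to\infty), \tag{2}$$

which presupposes that $b_n\neq0$ for large $n$. It states that if the $b_n$ are nonnegative and (2) holds with $\delta>1/2$, then

$$\lambda_k(\mathcal K)\asymp\frac{b_k}{2^{k+1}k^{(m-1)/2}},\quad (k\to\infty). \tag{3}$$

Here $\asymp$ means that the quotient of the two sides eventually lies between two positive constants. We write $\sim$ when the quotient tends to $1$.

The proof in [2] first expresses $\lambda_k(\mathcal K)$ as a series, using the Funk-Hecke formula, the Rodrigues formula for Legendre polynomials and a beta integral. It then obtains the lower bound from positivity and the upper bound from a lemma stated there without proof, and finishes with Stirling's formula. Scetbon and Harchaoui ([8]) start from the same series and extend the upper bound in (3) to $\delta=1/2$. They also give a weaker bound for $0<\delta<1/2$. The later derivations of the series in [5, 7] again rest on the Funk-Hecke formula. Earlier, Bezubik and Strasburger ([3]) had reached an equivalent series by expanding monomials in Gegenbauer polynomials.

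Our purpose is to prove the theorem without this theory. In Section 2 we average a harmonic polynomial against a translated Gaussian. This one computation shows that spherical harmonics are eigenfunctions and gives the eigenvalues in the form $\sum_s a_{k,s}/s!$. In Section 3, one inequality shows that the first term is asymptotic to the whole sum, which yields both halves of (3) at once. Beyond calculus, the proof uses only the mean value property and Euler's limit formula for the gamma function.

The ingredients are classical. The Gaussian average is the usual proof of Hecke's identity ([9, Chapter IV, Theorem 3.4]), and passing from Gaussian to spherical integrals by homogeneity is the device described in [4]. In [3], the Bochner-Hecke identity is deduced from the series, whereas we go in the opposite direction. The idea of comparing the series with its first term is due to Azevedo and Menegatto. We have not consulted the text of [1] or the appendix of [8], and we claim no novelty for estimating consecutive terms. What we offer is the shorter route to the theorem, together with the sharper conclusions that it gives.

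## 2 Computing the eigenvalues by a Gaussian average

Put $\nu=(m+1)/2$, so that $\int_{\mathbb{R}^{m+1}}e^{-\|y\|^2}dy=\pi^\nu$. A spherical harmonic of degree $k$ is the restriction to $S^m$ of a harmonic polynomial on $\mathbb{R}^{m+1}$ that is homogeneous of degree $k$. We use the same letter for both. The mean value property says that the average of a harmonic function over a sphere equals its value at the center.

**Theorem 1** *For the operator (1) and every spherical harmonic $Y$ of degree $k\ge 0$, we have $\mathcal K(Y)=\lambda_k(\mathcal K)Y$, where*

$$\lambda_k(\mathcal K)=\sum_{s=0}^\infty\frac{a_{k,s}}{s!},\qquad a_{k,s}:=2\pi^\nu\,\frac{(k+2s)!\;b_{k+2s}}{2^{k+2s}\,\Gamma(k+s+\nu)}. \tag{4}$$

**Proof** Let $x\in S^m$ and $t\in\mathbb R$. The mean value property on the spheres centered at $tx$ gives

$$\int_{\mathbb{R}^{m+1}}e^{-\|y-tx\|^2}\,Y(y)\,dy=\pi^\nu Y(tx)=\pi^\nu t^kY(x).$$

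Multiplying by $e^{t^2}$, we obtain

$$\int_{\mathbb{R}^{m+1}}e^{2t\,x\cdot y}\,Y(y)\,e^{-\|y\|^2}dy=\pi^\nu Y(x)\sum_{s=0}^\infty\frac{t^{k+2s}}{s!}.$$

Expand $e^{2t\,x\cdot y}$ in powers of $t$. We may integrate term by term because $e^{2|t|\|y\|-\|y\|^2}|Y(y)|$ is integrable. In polar coordinates, the $n$-th term has radial factor $\int_0^\infty r^{n+k+m}e^{-r^2}dr=\frac12\Gamma(\frac{n+k}{2}+\nu)$. Comparing the coefficients of $t^n$ therefore gives

$$\frac{2^{n-1}}{n!}\,\Gamma\Big(\frac{n+k}{2}+\nu\Big)\int_{S^m}(x\cdot y)^nY(y)\,d\sigma_m(y)=
\begin{cases}\pi^\nu Y(x)/s!, & n=k+2s,\ \ s=0,1,\ldots,\\[2pt] 0, & \text{otherwise.}\end{cases}$$

Solve for the integral, multiply by $b_n$ and sum over $n$. Since the series in (1) converges uniformly, this yields (4). ∎

**Remark** Let $|S^{m-1}|=2\pi^{m/2}/\Gamma(m/2)$ be the area of $S^{m-1}$. Since $\Gamma(s+1/2)/(2s)!=\sqrt\pi/(4^ss!)$, formula (4) can be rewritten as

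$$\lambda_k(\mathcal K)=\frac{|S^{m-1}|\,\Gamma(m/2)}{2^{k}}\sum_{s=0}^\infty b_{k+2s}\frac{(k+2s)!}{(2s)!}\,\frac{\Gamma(s+1/2)}{\Gamma(k+s+\nu)}.$$

This is the formula of [2, Section 2], except that $2^{k+1}$ is printed there in place of $2^k$. The kernel $K\equiv1$ on $S^2$, for which $\lambda_0(\mathcal K)=4\pi$, confirms the present constant, which also appears in [7]. The discrepancy does not affect (3).

## 3 Estimating the eigenvalues

Assume from now on that $b_n\ne0$ for $n\ge n_0$, and put

$$\varepsilon_k:=\sup_{n\ge k}\frac{(n+1)\,|b_{n+2}|}{2\,|b_n|},\qquad k\ge n_0.$$

This number controls the error made by keeping only the first term of (4).

**Lemma** *If $k\ge n_0$ and $\varepsilon_k<\infty$, then*

$$\left|\frac{\lambda_k(\mathcal K)}{a_{k,0}}-1\right|\le e^{\varepsilon_k}-1.$$

**Proof** With $n=k+2s$, the definition of $a_{k,s}$ gives

$$\left|\frac{a_{k,s+1}}{a_{k,s}}\right|=\frac{(n+1)\,|b_{n+2}|}{2\,|b_n|}\cdot\frac{n+2}{n+k+m+1}\le\varepsilon_k.$$

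Hence $|a_{k,s}|\le\varepsilon_k^s\,|a_{k,0}|$. Divide by $s!$ and sum over $s\ge1$. ∎

We can now prove the theorem of Azevedo and Menegatto, in a sharper form.

**Theorem 2** *Suppose that the complex coefficients in (1) satisfy (2) with $\delta>1/2$. Then*

$$\lambda_k(\mathcal K)\sim4\pi^{(m+1)/2}\,\frac{b_k}{2^{k+1}k^{(m-1)/2}},\quad(k\to\infty).$$

*In particular, (3) holds if the coefficients are also nonnegative.*

**Proof** Applying (2) twice gives $|b_{n+2}/b_n|=O(n^{-2\delta})$. Thus $\varepsilon_k=O(k^{1-2\delta})\to0$, and the Lemma shows that $\lambda_k(\mathcal K)\sim a_{k,0}$. Euler's limit formula $\Gamma(k+\nu)\sim k!\,k^{\nu-1}$ gives

$$a_{k,0}=2\pi^\nu\,\frac{k!}{\Gamma(k+\nu)}\,\frac{b_k}{2^k}\sim4\pi^{\nu}\,\frac{b_k}{2^{k+1}k^{(m-1)/2}}, \tag{5}$$

which completes the proof. ∎

One could instead read (2) as $|b_n|\le Cn^{-\delta}|b_{n-1}|$ for large $n$, allowing zeros. This adds only the polynomial kernels, and for those both sides of (3) vanish for large $k$, by (4).

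The same estimate identifies the exact condition for (3) when the coefficients are positive.

**Corollary** *Suppose that the coefficients in (1) are positive for all large $n$. Then (3) holds if and only if $b_{n+2}/b_n=O(1/n)$.*

**Proof** Relation (5) does not depend on (2), so (3) is equivalent to $\lambda_k(\mathcal K)\asymp a_{k,0}$. For large $k$, all terms of (4) are positive. Keeping the first two for a lower bound and using the Lemma for an upper bound, we get

$$1+\frac{(k+1)(k+2)}{4(k+\nu)}\,\frac{b_{k+2}}{b_k}\le\frac{\lambda_k(\mathcal K)}{a_{k,0}}\le e^{\varepsilon_k},$$

where the right side may be infinite. If $b_{n+2}/b_n=O(1/n)$, then $\{\varepsilon_k\}$ is bounded and (3) follows. Conversely, (3) makes the middle term bounded, and the left inequality then gives $b_{k+2}/b_k=O(1/k)$. ∎

For positive coefficients, this includes (2) with $\delta=1/2$, where the upper bound is due to [8]. It also shows that the exponent cannot be lowered: for $0<\delta<1/2$, the sequence $b_n=(n!)^{-\delta}$ satisfies (2) but not (3).

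**Example (Gaussian kernel)** Let $r>0$ and

$$K(x,y)=e^{2/r}\exp\left(-\frac{\|x-y\|^2}{r}\right)=\exp\left(\frac{2\,x\cdot y}{r}\right),\quad x,y\in S^m.$$

Here $b_n=(2/r)^n/n!$ and $\varepsilon_k=2/(r^2(k+2))$. Positivity of the terms in (4) and the Lemma give, for every $k\ge0$,

$$\frac{2\pi^\nu}{r^k\,\Gamma(k+\nu)}\le\lambda_k(\mathcal K)\le\frac{2\pi^\nu}{r^k\,\Gamma(k+\nu)}\exp\left(\frac{2}{r^2(k+2)}\right).$$

By Stirling's formula,

$$\lambda_k(\mathcal K)\sim\sqrt2\,\pi^{m/2}\,\frac{(e/r)^k}{k^{k+m/2}},\quad(k\to\infty),$$

in agreement with the order of decay found in [2, 6].
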